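# When Is the Sign of a Partial Derivative as Informative as a Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic theory signs the derivatives of a regression function, while nonparametric rates of convergence are usually derived from bounds on them. This paper asks when the signs can replace the bounds. The regression function is bounded on the unit cube, the errors are Gaussian, and the design density is bounded above and below. For each covariate $i$ the sign of the own derivative of some order $p_i$ is known, and no smoothness is assumed. Such restrictions fall into three types: odd orders; $\partial^2\ge0,\ \partial^4\le0,\ \partial^6\ge0,\dots$; and the reverse of the latter. Give restriction $i$ the weight $1/p_i$. The signs deliver the same minimax rate in squared $L_2$ loss as bounds on these derivatives, up to logarithms, if and only if no type outweighs the other two together by more than 2. When this condition fails, the rate is slower by a power of the sample size. Its exponent is determined when the heaviest type contains a single order, which covers every combination of coordinatewise monotonicity, convexity and concavity. In the remaining cases the exponent is bounded on both sides.

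*JEL Classifications:* C14.
*Keywords:* Shape restricted estimation, Minimax rate, Metric entropy, Riesz products.

## 1 Introduction

Prior information about a regression function usually takes one of two forms. A smoothness assumption bounds a partial derivative, and a shape restriction fixes its sign. Only the second kind is routinely supplied by economic theory. Monotonicity and diminishing returns sign first and second derivatives, and prudence and temperance sign third and fourth derivatives (Eeckhoudt & Schlesinger (2006)).

Beresteanu (2007) constructs a sieve estimator that imposes sign restrictions of any order, alone or in combination, and uses metric entropy to measure the information they carry. He argues that adding them to a smoothness class leaves the optimal rate of convergence unchanged. His framework invites the converse question. If the signs are kept and the smoothness assumption is dropped, does the rate survive?

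I answer this question for restrictions on own derivatives. Suppose that the sign of $\partial^{p_i}f/\partial x_i^{p_i}$ is known for $i=1,\dots,d$, and let $W=\sum_i1/p_i$. If these derivatives were known to be bounded instead, the minimax squared error would have order

$$n^{-2/(2+W)}. \tag{1}$$

See Stone (1982) for equal orders and Barron, Birgé & Massart (1999) for unequal ones.

The existing literature points in both directions. With one covariate, a sign of order $p$ gives the entropy exponent of $p$ bounded derivatives (see Gao (2008)). Joint convexity gives the exponent of two bounded derivatives in every dimension (Guntuboyina & Sen (2013)). Monotonicity in $d\ge3$ covariates, however, gives the rate $n^{-1/d}$, which is slower than (1) (Gao & Wellner (2007), Han, Wang, Chatterjee & Samworth (2019)). Restrictions on mixed derivatives are studied by Hütter, Mao, Rigollet & Robeva (2020), Fang, Guntuboyina & Sen (2021) and Ki & Guntuboyina (2025). The last paper notes that even concavity in each covariate separately has received little attention.

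A signed derivative of a bounded function is bounded locally in $L_1$. Sadhanala, Wang, Hu & Tibshirani (2021) study $L_1$ bounds on own differences of a common order on a lattice. Up to logarithms, they obtain (1) when $W\le2$ and the slower rate $n^{-1/W}$ when $W>2$. An $L_1$ bound therefore cannot decide the question when $W>2$.

This paper shows that the answer depends on the signs and on the orders modulo 4. For example, let $f$ be monotone in two covariates and let its $p$-th derivative in a third covariate have a known sign. The minimax rate is (1) when $p$ is even, and it is slower by a power of $n$ when $p$ is odd. As a second example, let $f$ be convex in each of four covariates. A nonnegative fourth derivative in a fifth covariate gives the rate (1), while a nonpositive one does not. To my knowledge the general criterion is new, as are the rates for $W>2$ outside the purely monotone case.

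The proofs use two ideas from analysis. The first is that a quadratic identity combined with a sign constraint can improve integrability. It comes from the theory of compensated compactness (Tartar (1979); see Guerra, Raiţă & Schrecker (2021) for constraints given by cones). The second is that superposed oscillations can make derivatives concentrate. It is used to disprove $L_1$ inequalities between derivatives by Conti, Faraco & Maggi (2005) and, with Riesz products, by Kazaniecki & Wojciechowski (2014). The parity of the orders also appears as a hypothesis in Kazaniecki, Stolyarov & Wojciechowski (2017). Here the two ideas turn out to meet at exactly the same threshold.

Section 2 defines the restrictions and their types. Section 3 gives the metric entropy and the rate of convergence. Section 4 allows additional restrictions of lower order, and Section 5 concludes. Appendix A describes the wavelet basis and Appendix B contains the proofs.

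## 2 Restrictions on Own Derivatives and their Types

### 2.1 The model

We observe $n$ independent copies of $(X,Y)$, where

$$Y=f(X)+\xi. \tag{2}$$

The covariate vector $X$ has a density on $[0,1]^d$ that is bounded above and away from zero. The error $\xi$ is standard normal and independent of $X$.

Throughout, $\|\cdot\|_s$ is the $L_s$ norm for Lebesgue measure, $\partial_i=\partial/\partial x_i$ and $\Delta_{i,h}f(x)=f(x+he_i)-f(x)$. For a vector $z$, $|z|$ is the sum of the absolute values of its entries. The positive constants $c,C,\delta$ may change from line to line. They depend only on $d$, the restrictions and the bounds on the density.

**Definition 1** *Fix orders $p_1,\dots,p_d\ge1$ and signs $\sigma_1,\dots,\sigma_d\in\{-1,1\}$. The class $\mathcal F$ consists of the Borel functions $f:[0,1]^d\to[-1,1]$ such that*

$$\sigma_i\,\Delta_{i,h}^{p_i}f(x)\ge0$$

*for every $i$ and every $h>0$, whenever $x$ and $x+p_ihe_i$ lie in the cube.*

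For smooth functions the condition reads $\sigma_i\partial_i^{p_i}f\ge0$.

### 2.2 Three types of restrictions

**Definition 2** *Restriction $i$ is of **odd type** if $p_i$ is odd. If $p_i$ is even, it is of **convex type** when $\sigma_i(-1)^{p_i/2}=-1$ and of **concave type** when $\sigma_i(-1)^{p_i/2}=1$.*

A type is identified with the set of covariates whose restriction has that type. The reason for the classification is that signed derivatives of different types are never positively correlated.

**Lemma 1** *If restrictions $i$ and $l$ have different types, then for every smooth, compactly supported $g:\mathbb R^d\to\mathbb R$,*

$$\int(\sigma_i\partial_i^{p_i}g)(\sigma_l\partial_l^{p_l}g)\,dx\le0 .$$

**Definition 3** *The **weight** of a set $T$ of covariates is $w(T)=\sum_{i\in T}1/p_i$. Let $W$ be the total weight and let $w$ be the largest weight of a type. The **excess** is*

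$$\kappa=2w-W-2 .$$

*If $\kappa>0$, the heaviest type is unique. It is called the **dominant type** and is denoted by $T^*$.*

Thus $\kappa>0$ means that one type outweighs the other two together by more than 2.

One more exponent is needed. If $\kappa\le0$, put $\gamma=W$. If $\kappa>0$, put

$$\gamma=W+\max_q\frac{2w_q-W-2}{2q-1},\qquad
w_q=\sum_{i\in T^*,\,p_i\le q}\frac1{p_i}+\sum_{i\in T^*,\,p_i>q}\frac{q-1}{p_i(p_i-1)}, \tag{3}$$

where $q$ runs over the orders that occur in $T^*$. The largest such order has $w_q=w$, so $\gamma>W$. If all restrictions in $T^*$ have the same order $q$, then (3) reduces to

$$\gamma=W+\frac{\kappa}{2q-1}. \tag{4}$$

## 3 Asymptotic Properties

### 3.1 Metric Entropy

Let $H(\varepsilon)$ be the logarithm of the smallest number of $L_2$ balls of radius $\varepsilon$ that cover $\mathcal F$.

**Theorem 1** *There is a constant $b\ge0$, equal to zero when $\kappa<0$, such that the following hold for all small $\varepsilon$.*

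*(i) If $\kappa\le0$, then $c\,\varepsilon^{-W}\le H(\varepsilon)\le C\varepsilon^{-W}\log^b(1/\varepsilon)$.*

*(ii) If $\kappa>0$, then $c\,\varepsilon^{-W-\delta}\le H(\varepsilon)\le C\varepsilon^{-\gamma}\log^b(1/\varepsilon)$ for some $\delta>0$.*

*(iii) If $\kappa>0$ and the dominant type contains a single order, then also $H(\varepsilon)\ge c\,\varepsilon^{-\gamma}$.*

The proof is in Appendix B. The following calculation explains the threshold. A function can be perturbed without violating a restriction where the restricted derivative has slack. Suppose that all the signed derivatives in a set $T$ have size $U$ on a common set of volume $1/U$, which is the largest volume their $L_1$ bounds permit. That set holds about $a^{-W}U^{w(T)-1}$ admissible bumps of height $a$, and together they have $L_2$ norm $\varepsilon\asymp aU^{-1/2}$. The number of bumps is therefore

$$\varepsilon^{-W}\,U^{\,w(T)-1-W/2}.$$

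Concentration enlarges the entropy when $w(T)>1+W/2$.

What remains is to find out which derivatives can concentrate together in this way. Lemma 1 rules it out for derivatives of different types. Derivatives of the same type and the same order can do so along a hyperplane. Derivatives of the same type and different orders can also do so, on a fractal set built from a Riesz product.

### 3.2 Rate of Convergence

The minimax risk is

$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2 .$$

Let $\mathcal F_n\subset\mathcal F$ be a smallest net of radius $n^{-1/(2+\gamma)}$, and define the sieve estimator

$$\hat f_n\in\arg\min_{g\in\mathcal F_n}\sum_{t=1}^n\bigl(Y_t-g(X_t)\bigr)^2 . \tag{5}$$

It satisfies the restrictions and does not use the design density.

**Theorem 2** *In model (2), with $b$ as in Theorem 1, the following hold for all large $n$.*

*(i) If $\kappa\le0$, then $c\,n^{-2/(2+W)}\le R_n\le Cn^{-2/(2+W)}\log^bn$.*

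*(ii) If $\kappa>0$, then $c\,n^{-2/(2+W)+\delta}\le R_n\le Cn^{-2/(2+\gamma)}\log^bn$ for some $\delta>0$.*

*(iii) If $\kappa>0$ and the dominant type contains a single order, then also $R_n\ge c\,n^{-2/(2+\gamma)}$.*

*The estimator (5) satisfies the upper bounds.*

Hence the signs are as informative as bounds, up to logarithms, exactly when $\kappa\le0$. When $\kappa<0$, not even a logarithm is lost. Since $\kappa\le W-2\le d-2$, the condition always holds with one or two covariates.

### 3.3 Comparing Restrictions

Substituting in (4) gives two explicit cases.

**Corollary 1** *Suppose that $d_1$ of the restrictions are monotonicity, $d_+$ are convexity and the remaining $d_-$ are concavity. Then, up to logarithms, $R_n$ has order $n^{-2/(2+\gamma)}$, where $W=d_1+(d_++d_-)/2$ and*

$$\gamma=\max\Bigl\{W,\ \ 2(d_1-1),\ \ \frac{2W+\max(d_+,d_-)-2}{3}\Bigr\}.$$

In particular, concavity in each of $d\ge5$ covariates gives the rate $n^{-3/(d+2)}$. If each covariate is either convex or concave and $|d_+-d_-|\le4$, the rate is $n^{-4/(d+4)}$, however large $d$ is.

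**Corollary 2** *If all restrictions have the same order $p$ and the same type, then up to logarithms $R_n$ has order $n^{-2p/(d+2p)}$ for $d\le2p$ and $n^{-(2p-1)/(d+2p-2)}$ for $d>2p$.*

The case $p=1$ is the known result for monotone regression. Table 1 lists further examples.

**Table 1: Exponent of $1/n$ in the minimax risk**

| Restrictions | $\kappa$ | With bounds | With signs |
|---|---|---|---|
| Three monotone | $1$ | $2/5$ | $1/3$ |
| Two monotone, one of order 2 | $-1/2$ | $4/9$ | $4/9$ |
| Two monotone, one of order 3 | $1/3$ | $6/13$ | at least $5/11$, below $6/13$ |
| Two monotone, one of order 4 | $-1/4$ | $8/17$ | $8/17$ |
| Four convex, one with $\partial^4f\ge0$ | $-1/4$ | $8/17$ | $8/17$ |
| Four convex, one with $\partial^4f\le0$ | $1/4$ | $8/17$ | at least $7/15$, below $8/17$ |
| Four convex, two concave | $-1$ | $2/5$ | $2/5$ |
| Six convex | $1$ | $2/5$ | $3/8$ |

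## 4 Extensions

A restriction of high order is rarely imposed alone. Concavity usually comes with monotonicity, and prudence comes with both. For a multi-index $r$, write $\langle r\rangle=\sum_ir_i/p_i$. Call a sign restriction on $\partial^rf$, understood as a restriction on the corresponding differences, **subordinate** if $0<\langle r\rangle<1$. Lower order own derivatives are subordinate. So is supermodularity or submodularity in a pair $(i,l)$ with $1/p_i+1/p_l<1$.

**Theorem 3** *Add to Definition 1 any subordinate restrictions, with one sign for each restricted derivative. Parts (i) and (ii) of Theorems 1 and 2 hold for the smaller class. If the added restrictions concern only own derivatives, part (iii) holds as well.*

The criterion therefore applies to every system of own derivative restrictions that gives each restricted derivative one sign and restricts each covariate at least once. Only the highest restricted order of each covariate, and its sign, enter the criterion.

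## 5 Concluding Remarks

Sign restrictions on own derivatives can replace a smoothness assumption at no cost in the exponent of the rate, provided that no type dominates. Restrictions of different types prevent each other's derivatives from concentrating on the same set. Restrictions of the same type do not, even when their orders differ.

Three matters are not settled here. When the dominant type contains several orders, Theorem 2 shows that a power of $n$ is lost and bounds that power, but does not determine it. The logarithmic factors for $\kappa\ge0$ are not optimized. Finally, (5) is a theoretical estimator, and I make no claim that least squares over the whole class or over a spline sieve attains these rates. Under joint convexity, least squares is known to be suboptimal in high dimensions (Kur, Gao, Guntuboyina & Sen (2024), Wang (2026)).

# Appendix

## A Tensor Product Wavelets

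Let $\varphi,\psi$ be a bounded, compactly supported orthonormal scaling function and wavelet, where $\psi$ has at least $\max_ip_i$ vanishing moments (Daubechies (1992)). On the line, level $0$ consists of the functions $\varphi(x-k)$ and level $j\ge1$ of the functions $2^{(j-1)/2}\psi(2^{j-1}x-k)$, $k\in\mathbb Z$. The tensor products $\psi_{jk}$, with $j\in\mathbb N_0^d$ and $k\in\mathbb Z^d$, form an orthonormal basis of $L_2(\mathbb R^d)$. Neumann (2000) uses such bases for anisotropic smoothness classes.

Attach to $\psi_{jk}$ the cell $Q_{jk}=\prod_i2^{-(j_i-1)_+}[k_i,k_i+1)$. Its volume is $v_j\asymp2^{-|j|}$. For a function $g$ supported in the unit cube, define

$$\theta_{jk}=\int g\,\psi_{jk},\qquad c_j(x)=v_j^{-1/2}|\theta_{jk}|\quad\text{for }x\in Q_{jk}.$$

The following properties are used.

1. **Support:** There is a constant $A$ such that $\psi_{jk}$ is supported in $x+B_j$ for each $x\in Q_{jk}$, where $B_j=\prod_i[-A2^{-j_i},A2^{-j_i}]$. Hence $c_j$ vanishes outside $\Omega=[-A,A+1]^d$, and at most $C2^{|j|}$ functions of level $j$ meet the cube.

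2. **Size:** $c_j\le C\|g\|_\infty$.

3. **Cancellation:** If $g$ is smooth, $j_i\ge1$ and $0\le s\le p_i$, then
$$c_j(x)\le C\,2^{-sj_i}\,\frac1{\operatorname{vol}B_j}\int_{x+B_j}|\partial_i^sg| .$$
This follows from $s$ integrations by parts, because the $s$-fold primitive of $\psi$ is bounded and supported in the same interval as $\psi$.

## B Proofs and Technical Notes

### B.1 Proof of Lemma 1

Let $J=\int\partial_i^{p_i}g\,\partial_l^{p_l}g$. Integration by parts gives

$$J=(-1)^{p_i}\int g\,\partial_i^{p_i}\partial_l^{p_l}g=(-1)^{p_l}\int g\,\partial_i^{p_i}\partial_l^{p_l}g .$$

If the two orders have different parity, then $J=0$. Otherwise both are even, and

$$\sigma_i\sigma_lJ=\bigl[\sigma_i(-1)^{p_i/2}\bigr]\bigl[\sigma_l(-1)^{p_l/2}\bigr]\int\bigl(\partial_i^{p_i/2}\partial_l^{p_l/2}g\bigr)^2\le0,$$

because the two brackets have opposite signs. ■

### B.2 Proof of the Upper Bounds in Theorem 1

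Fix a smooth $\chi$ with values in $[0,1]$ that equals one on $[1/3,2/3]^d$ and is supported in $(1/4,3/4)^d$. For $f\in\mathcal F$, let $\theta_{jk}$ and $c_j$ refer to $g=\chi f$.

**Lemma 2** *For every level $j$, every $i$, and every $l$ whose type differs from that of $i$,*

$$\|c_j\|_\infty\le C_12^{-(p_i-1)j_i},\qquad \|c_j\|_1\le C2^{-p_ij_i},\qquad \|c_j\|_2^2\le C2^{-p_ij_i-p_lj_l}. \tag{6}$$

**Proof.** Convolution with a narrow nonnegative smooth kernel preserves the bound and the restrictions on $[1/8,7/8]^d$. The inequalities (6) pass to $L_2$ limits of $g$. We may therefore assume that $f$ is smooth on $[1/8,7/8]^d$.

Let $u$ be the restriction of $f$ to a line in direction $i$. By the mean value theorem for differences, for each $s<p_i$ every interval of length $1/8$ contains a point where $|u^{(s)}|\le C$. The function $u^{(p_i-1)}$ is monotone. Using one such point in $[1/8,1/4]$ and one in $[3/4,7/8]$ bounds it on $[1/4,3/4]$. The lower derivatives are then bounded there by integration. Leibniz's rule gives a constant $C_0\ge1$ with

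$$|\partial_i^sg|\le C_0\quad(s<p_i),\qquad \sigma_i\partial_i^{p_i}g\ge-C_0 .$$

Properties 2 and 3 now give the first bound in (6).

Let $\bar g(x)$ be the average of $g$ over $x+B_j$. It is smooth and supported in $\Omega$. Put

$$\mu_i=2C_0+\sigma_i\partial_i^{p_i}\bar g .$$

This is the average over $x+B_j$ of $2C_0+\sigma_i\partial_i^{p_i}g$, a function that is at least $\max(C_0,|\partial_i^{p_i}g|)$. By property 3 when $j_i\ge1$, and by property 2 when $j_i=0$,

$$c_j\le C2^{-p_ij_i}\mu_i .$$

Derivatives of $\bar g$ integrate to zero, so $\int_\Omega\mu_i=2C_0\operatorname{vol}\Omega$. This gives the second bound. By Lemma 1, $\int_\Omega\mu_i\mu_l\le4C_0^2\operatorname{vol}\Omega$. This gives the third. ■

Call a pair $(j,\alpha)\in[0,\infty)^{d+1}$ **admissible** if $(p_i-1)j_i\le\alpha$ for all $i$. Put $\nu_i=(p_ij_i-\alpha)_+$. Let $\omega(j,\alpha)$ be the largest of the numbers $\nu_i$ and of the sums $\nu_i+\nu_l$ over pairs of different types. The function $\omega$ is convex, piecewise linear and homogeneous of degree one.

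**Lemma 3** *Every admissible pair satisfies*

$$2\alpha+|j|\le(1+\gamma/2)\,\bigl(2\alpha+\omega(j,\alpha)\bigr).$$

*If $\kappa<0$, equality holds only when $j_i=\alpha/p_i$ for all $i$.*

**Proof.** Let $T$ be the type of an index that maximizes $\nu_i$. Let $v$ be the largest $\nu_i$ outside $T$, with $v=0$ if there is no such index. Put $x=\max_i\nu_i-v$ and $\alpha'=\alpha+v$. Then $\omega=x+2v$, so

$$N:=2\alpha+\omega=2\alpha'+x .$$

Admissibility gives $(p_i-1)\nu_i\le\alpha$. Since $p_ij_i\le\alpha+\nu_i$, we have $p_ij_i\le\alpha'$ outside $T$ and $p_ij_i\le\alpha'+\min\{x,\alpha'/(p_i-1)\}$ in $T$. The minimum is read as $x$ when $p_i=1$. Summing over $i$,

$$2\alpha+|j|\le(1+W/2)N-2v+\Phi,\qquad
\Phi=\sum_{i\in T}\frac1{p_i}\min\Bigl\{x,\frac{\alpha'}{p_i-1}\Bigr\}-(1+W/2)x .$$

Note that $\Phi\le(w(T)-1-W/2)x$. If $w(T)\le1+W/2$, the inequality follows. If $\kappa<0$, equality forces $v=x=0$ and then $p_ij_i=\alpha$ for every $i$.

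Otherwise $T=T^*$. On the segment $\{2\alpha'+x=N,\ \alpha',x\ge0\}$, the function $\Phi$ is piecewise linear. It vanishes at $x=0$. It is nonpositive at $\alpha'=0$ unless the order 1 occurs in $T^*$. A positive maximum is therefore attained at a point $\alpha'=(q-1)x$, where $q$ is an order in $T^*$. At that point $x=N/(2q-1)$ and

$$\Phi=\frac{w_q-1-W/2}{2q-1}\,N\le\frac{\gamma-W}{2}\,N .\qquad ■$$

The rest of the proof has three steps. Write $\rho=2/(2+\gamma)$ and $j^*_i=1/(p_i(2+W))$.

**Step 1: truncated sums of squares.** For $L\ge1$ put $D_j=|j-Lj^*|$. We show that

$$\sum_j(1+D_j)\sum_k\min(\theta_{jk}^2,2^{-L})\le CL^{b_0}2^{-\rho L}, \tag{7}$$

where $b_0=0$ if $\kappa<0$ and $b_0=d+2$ otherwise.

Assign to each nonzero coefficient the integer $\alpha\ge0$ with

$$C_12^{-\alpha-1}<v_j^{-1/2}|\theta_{jk}|\le C_12^{-\alpha}.$$

By the first bound in (6), the pair $(j,\alpha)$ is admissible. By property 1, the other two bounds and Markov's inequality, at most $C2^{|j|-\omega(j,\alpha)}$ coefficients of level $j$ receive the value $\alpha$. Each has square at most $C2^{-2\alpha-|j|}$. Their contribution to $\sum_k\min(\theta_{jk}^2,2^{-L})$ is thus at most $C2^G$, where

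$$G=G(j,\alpha,L)=|j|-\omega(j,\alpha)-\max(2\alpha+|j|,L).$$

Put $P=2\alpha+|j|$. Lemma 3 gives $|j|-\omega\le(1-\rho)P$, and hence

$$G\le(1-\rho)P-\max(P,L)\le-\rho\max(P,L). \tag{8}$$

At most $(P+1)^d$ integer pairs have a given value of $P$, and $D_j\le P+L$. Summing (8) proves (7) with $b_0=d+2$.

Now let $\kappa<0$ and take $L=1$. By (8) and the equality case of Lemma 3, the maximum of $G$ over real admissible pairs is $-\rho$, and it is attained only at $z^*=(j^*,1/(2+W))$. The function $G$ is concave and piecewise linear on a polyhedron. It therefore decreases at least linearly with the distance from $z^*$: near $z^*$ because there are finitely many pieces, and farther away by concavity. By homogeneity,

$$G(j,\alpha,L)\le-\rho L-\delta\,|(j,\alpha)-Lz^*| .$$

Summing this bound proves (7) with $b_0=0$.

**Step 2: coding the coefficients.** We have $|\theta_{jk}|\le\|g\|_2<1$. Expand each $|\theta_{jk}|$ in binary and give its digits the sign of $\theta_{jk}$. Fix $m\ge1$ and take $L=2m$. Let $e=(e_{jk})$ be the array of $m$-th digits, with entries in $\{0,\pm1\}$.

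A nonzero entry requires $|\theta_{jk}|\ge2^{-m}$. By (7),

$$\sum_{j,k}D_j|e_{jk}|\le Z:=Cm^{b_0}4^{(1-\rho)m}.$$

Give each array the weight $4^{-\sum D_j|e_{jk}|}$. Summing the weights shows that the number of possible arrays is at most

$$4^Z\prod_j\bigl(1+2\cdot4^{-D_j}\bigr)^{C2^{|j|}} .$$

We have $2^{|j|}\le2^{L|j^*|}2^{D_j}$, $\sum_j2^{-D_j}\le C$ and $|j^*|=W/(2+W)\le1-\rho$. The logarithm of the number of arrays is therefore at most $CZ$.

Summing over the first $m$ digits changes only the constant. Truncation after $m$ digits leaves an error of at most $\min(|\theta_{jk}|,2^{-m})$ in each coefficient. By (7), the total squared error is at most $Cm^{b_0}4^{-\rho m}$.

Let $H_0$ be the $L_2$ entropy of the restrictions of $\mathcal F$ to $[1/3,2/3]^d$. Since $(1-\rho)/\rho=\gamma/2$, we obtain

$$H_0(\varepsilon)\le C\varepsilon^{-\gamma}\log^b(3/\varepsilon)\quad(0<\varepsilon<1),\qquad b=b_0(1+\gamma/2). \tag{9}$$

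**Step 3: the boundary.** Divide $(0,1)$ into the intervals $[2^{-m-1},2^{-m}]$, $m\ge1$, and their mirror images. Let $B$ run over the products of such intervals. Then $\sum_B(\operatorname{vol}B)^s<\infty$ for every $s>0$.

The box with the same center as $B$ and three times its sides lies in the cube. The increasing coordinatewise affine map of that box onto the cube preserves the bound and the restrictions. Hence the restrictions of $\mathcal F$ to $B$ have a cover of radius $C(\operatorname{vol}B)^{1/2}\varepsilon_B$ and log size $H_0(\varepsilon_B)$, for any $\varepsilon_B>0$.

Choose $\varepsilon_B=\varepsilon(\operatorname{vol}B)^{-1/4}$, and use the zero function alone when $\varepsilon_B\ge1$. The combined cover has squared radius at most $C\varepsilon^2\sum_B(\operatorname{vol}B)^{1/2}$. By (9), its log size is at most $C\varepsilon^{-\gamma}\log^b(3/\varepsilon)\sum_B(\operatorname{vol}B)^{\gamma/4}$. ■

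### B.3 Proof of the Upper Bounds in Theorem 2

This is the standard argument for least squares over a finite set. For $g\in\mathcal F_n$, put $D=g(X)-f(X)$, $r(g)=ED^2$ and $Z_g=(Y-g(X))^2-(Y-f(X))^2$. Since $|D|\le2$,

$$Ee^{-Z_g/8}=Ee^{-3D^2/32}\le1-r(g)/16\le e^{-r(g)/16}.$$

Let $S_g$ be the sum of $Z_g$ over the sample. Then

$$E\sum_{g\in\mathcal F_n}\exp\bigl(nr(g)/16-S_g/8\bigr)\le\#\mathcal F_n .$$

Keep only the term $g=\hat f_n$ and apply Jensen's inequality. Since $ES_{\hat f_n}\le\min_gES_g=n\min_gr(g)$,

$$Er(\hat f_n)\le2\min_{g\in\mathcal F_n}r(g)+\frac{16\log\#\mathcal F_n}{n}.$$

With $\varepsilon=n^{-1/(2+\gamma)}$, we have $\min_gr(g)\le C\varepsilon^2$ and $\log\#\mathcal F_n\le H(\varepsilon/2)$. Also $r(g)\ge c\|g-f\|_2^2$. The upper bounds of Theorem 1 complete the proof.

Both upper bounds apply to any subclass of $\mathcal F$, and in particular to the class in Theorem 3. ■

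### B.4 Proof of the Lower Bounds in Theorems 1, 2 and 3

Let $\mathcal S$ be the possibly empty set of multi-indices of the added subordinate restrictions. In this section $H$ and $R_n$ refer to the smaller class.

Given a set $T$ of covariates and numbers $0<a\le1\le U$, put $U_i=U$ for $i\in T$ and $U_i=1$ otherwise. Divide the cube into congruent closed boxes with sides

$$h_i=1/\lceil(U_i/a)^{1/p_i}\rceil .$$

**Lemma 4** *Suppose that a smooth function $F$ and a family of boxes of total volume at least $V>0$ satisfy the following conditions, for a constant $C_2$.*

*(a) On the cube, $|F|\le C_2$ and $\sigma_i\partial_i^{p_i}F\ge-C_2$ for all $i$.*

*(b) On the boxes of the family, $\sigma_i\partial_i^{p_i}F\ge U/C_2-C_2$ for all $i\in T$.*

*(c) For $r\in\mathcal S$, $|\partial^rF|\le C_2$ on the cube and $a\prod_ih_i^{-r_i}\le C_2$.*

*Then, with constants that depend on $C_2$,*

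$$H(c\,a\sqrt V)\ge c\,Va^{-W}U^{w(T)},\qquad\text{and}\qquad R_n\ge c\,Va^2\ \text{ if }\ na^{2+W}\le U^{w(T)}. \tag{10}$$

**Proof.** Let $r$ run over all restricted derivatives, and let $\sigma_r$ be their signs. The polynomial $\sum_r\sigma_r\eta^{|r|}x^r/r!$ has $r$-th derivative $\sigma_r\eta^{|r|}+O(\eta^{|r|+1})$ on the cube. Taking $\eta$ small and rescaling gives a polynomial $\Pi$ with $\sigma_r\partial^r\Pi\ge1$ for all these $r$.

Fix a nonzero smooth function supported in the open unit cube, and let $\zeta_B$ be its affine copy on the box $B$. Let $K$ be the number of boxes in the family. For $y\in\{0,1\}^K$ put

$$f_y=c_1\Bigl(F+C_3\Pi+c_2a\sum_By_B\zeta_B\Bigr).$$

We have $|a\,\partial_i^{p_i}\zeta_B|\le CU_i$ and, by (c), $|a\,\partial^r\zeta_B|\le C$ for $r\in\mathcal S$. Choose $c_2$ small, then $C_3$ large, then $c_1$ small. By (a)–(c), every $f_y$ satisfies all the restrictions and is bounded by one.

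Changing one coordinate of $y$ moves $f_y$ by a squared distance of order $a^2\prod_ih_i$, and these changes have disjoint supports. Moreover $K\prod_ih_i\ge V$ and $\prod_ih_i\le a^WU^{-w(T)}$.

By the Varshamov–Gilbert bound, there are $e^{cK}$ vectors $y$ with pairwise Hamming distances at least $cK$. This gives the entropy bound.

If $na^{2+W}\le U^{w(T)}$, the Kullback–Leibler divergence between the sample distributions of neighboring vectors is bounded by a constant. Assouad's lemma then states that any estimator of $y$ has worst-case expected Hamming error at least $cK$. This gives the risk bound. For both tools see Tsybakov (2009, Lemma 2.9 and Theorem 2.12). ■

**Part (i).** Apply Lemma 4 with $T=\emptyset$, $F=0$, $U=V=1$ and all the boxes. Condition (c) holds because $a\prod_ih_i^{-r_i}\le Ca^{1-\langle r\rangle}$. Take $a\asymp\varepsilon$ for the entropy and $a=n^{-1/(2+W)}$ for the risk. ■

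**Part (ii).** Let $T=T^*$. Put

$$\lambda=80/79,\qquad \eta=\kappa/(4w)\in(0,1),\qquad \beta=\lambda^{-\eta}<1 .$$

Let $\Lambda$ be a large constant such that every $\Lambda^{1/p_i}$ is an integer not less than 3, and $\Lambda^{1-\langle r\rangle}\ge2$ for all $r\in\mathcal S$. One further condition on $\Lambda$ is imposed in Step 2.

*Step 1: aligning the derivatives.* There are signs $s_i$ and a phase $\phi$ such that the linear functions

$$t_m(x)=2\pi\sum_{i\in T}s_i\Lambda^{m/p_i}x_i,\qquad m\ge1,$$

satisfy

$$\sigma_i\partial_i^{p_i}\cos(t_m+\phi)=(2\pi)^{p_i}\Lambda^m\cos t_m\qquad\text{for all }i\in T. \tag{11}$$

For the concave type take $s_i=1$ and $\phi=0$. For the convex type take $s_i=1$ and $\phi=\pi$. For the odd type take $s_i=\sigma_i(-1)^{(p_i-1)/2}$ and $\phi=-\pi/2$. This is the only step that needs the restrictions in $T$ to share a type.

*Step 2: a function whose signed derivatives dominate a Riesz product.* Define the Riesz products (see Zygmund (1959, Chapter V))

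$$A_0=1,\qquad A_m=\prod_{l=1}^m\bigl(1+\tfrac12\cos t_l\bigr),$$

and, for an integer $M$,

$$F=\sum_{m=1}^M\beta^mF_m,\qquad F_m=\tfrac12\Lambda^{-m}A_{m-1}\cos(t_m+\phi).$$

For $r\ne0$ we have $|\partial^r\log A_m|\le C_r\sum_{l\le m}\Lambda^{l\langle r\rangle}\le C_r\Lambda^{m\langle r\rangle}$. The ratio $\partial^rA_m/A_m$ is a sum of products of derivatives of $\log A_m$ whose multi-indices add up to $r$. Hence

$$|\partial^rA_m|\le C_r\Lambda^{m\langle r\rangle}A_m, \tag{12}$$

with $C_r$ independent of $m$ and $\Lambda$.

Apply Leibniz's rule to $F_m$ in a direction $i\in T$. By (11), the term with no derivative on $A_{m-1}$ contributes $\frac12A_{m-1}\cos t_m=A_m-A_{m-1}$. By (12), the other terms are small:

$$(2\pi)^{-p_i}\sigma_i\partial_i^{p_i}F_m\ge A_m-A_{m-1}-C\Lambda^{-1/p_i}A_{m-1}.$$

Fix $\Lambda$ so large that $C\Lambda^{-1/p_i}\le1/\beta-1$ for all $i\in T$. The right side is then at least $A_m-A_{m-1}/\beta$. After multiplication by $\beta^m$ the sum telescopes, and

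$$(2\pi)^{-p_i}\sigma_i\partial_i^{p_i}F\ge\beta^MA_M-1\qquad(i\in T). \tag{13}$$

The function $F$ does not depend on the other covariates. For $r\in\mathcal S\cup\{0\}$, (12) gives

$$|\partial^rF|\le C\sum_m(3/2)^m\Lambda^{-m(1-\langle r\rangle)}\le C .$$

Thus (a) and the first half of (c) hold uniformly in $M$.

*Step 3: concentration.* In each coordinate of $T$, the frequencies of $t_1,t_2,\dots$ are, up to sign, the powers of an integer not less than 3. No nontrivial combination of them with coefficients in $\{-2,\dots,2\}$ vanishes. Hence the integral over the cube of a product of trigonometric polynomials of degree at most two, one in each $t_m$, is the product of their means. In particular $\int A_M=1$.

For $|y|\le1/2$,

$$1+\frac y2-\sqrt{1+y}=\frac{y^2}{2(1+\sqrt{1+y})^2}\ge\frac{y^2}{10}.$$

Taking $y=\frac12\cos t_m$ bounds each factor of $A_M^{1/2}$ by a polynomial of degree two with mean $79/80$. Therefore $\int A_M^{1/2}\le\lambda^{-M}$, and for large $M$,

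$$\int_{\{A_M<\lambda^M\}}A_M\le\lambda^{M/2}\int A_M^{1/2}\le\frac12 .$$

The remaining values of $A_M$ lie in $[\lambda^M,(3/2)^M]$, which is covered by $M$ intervals of the form $[u,2u)$ with $u\ge\lambda^M$. One of them carries at least $1/(2M)$ of the integral of $A_M$. So there is $u\in[\lambda^M,(3/2)^M]$ with

$$\operatorname{vol}\{A_M\ge u\}\ge V:=\frac1{4Mu}.$$

*Step 4: the perturbation.* Put $U=u^{1-\eta}$. Since $u\ge\lambda^M$, we have $1\le U\le\beta^Mu$. Take any $a\le\Lambda^{-M}$, and let the family consist of the boxes that meet $\{A_M\ge u\}$.

The sides satisfy $h_i\le\Lambda^{-M/p_i}$. By (12), $\log A_M$ varies by at most a constant on each box. Hence $A_M\ge u/C$ on the family, and (13) gives (b). The second half of (c) holds because

$$a\prod_ih_i^{-r_i}\le Ca^{1-\langle r\rangle}U\le C2^{-M}(3/2)^M .$$

Lemma 4 therefore applies. Since $(1-\eta)w=1+W/2+\kappa/4$,

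$$\Gamma:=V^{1+W/2}U^w=(4M)^{-1-W/2}u^{\kappa/4}\ge(4M)^{-1-W/2}\lambda^{\kappa M/4}.$$

In (10), choose $a=\varepsilon/(c\sqrt V)$ for the entropy and $a=(U^w/n)^{1/(2+W)}$ for the risk. This yields

$$H(\varepsilon)\ge c\,\Gamma\,\varepsilon^{-W},\qquad R_n\ge c\,(\Gamma/n)^{2/(2+W)},$$

provided that $a\le\Lambda^{-M}$.

The two choices of $a$ are at most $C^M\varepsilon$ and $C^Mn^{-1/(2+W)}$. The proviso thus holds with $M=\lfloor c'\log(1/\varepsilon)\rfloor$ and $M=\lfloor c'\log n\rfloor$ respectively, for a small constant $c'$. Then $\Gamma$ is at least a positive power of $1/\varepsilon$, respectively of $n$. ■

**Part (iii).** Let $T=T^*$ have the single order $q$, and let $\mathcal S$ contain only own derivatives. There are signs $s_0$ and $s_i$ with $s_0s_i^q=\sigma_i$ for all $i\in T$. For odd $q$, take $s_0=1$ and $s_i=\sigma_i$. For even $q$, the $\sigma_i$ coincide on $T$, and we take $s_i=1$ and let $s_0$ be their common value.

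Let $\Psi$ be a smooth function on the line that vanishes near $-\infty$, and whose $q$-th derivative is nonnegative, compactly supported and at least one on $[-d,d]$. For small $h>0$ put

$$\ell(x)=\sum_{i\in T}s_i\bigl(x_i-\tfrac12\bigr),\qquad F=s_0h^{q-1}\Psi(\ell/h),\qquad a=h^{q-1},\qquad U=1/h .$$

Then $h/2\le h_i\le h$ for $i\in T$. Let the family consist of the boxes that meet the hyperplane $\ell=0$. Fix a direction in $T$. A fixed positive fraction of the lines in that direction meet the hyperplane inside the cube, and each such line meets the family in a segment of length at least $h/2$. We may therefore take $V=ch$.

For $i\in T$ we have $\sigma_i\partial_i^qF=h^{-1}\Psi^{(q)}(\ell/h)$. This is nonnegative everywhere. It is at least $U$ on the family, where $|\ell|\le dh$. The function $F$ does not depend on the other covariates.

For $s<q$ we have $|\Psi^{(s)}(y)|\le C(1+|y|)^{q-1-s}$, so $F$ and its own derivatives of order less than $q$ are bounded uniformly in $h$. Finally, $ah_i^{-s}\le C$ for every $i$ and every $s<p_i$. Thus (a)–(c) hold.

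The first part of (10) gives

$$H\bigl(ch^{q-1/2}\bigr)\ge c\,h^{-[(q-1)W+w-1]},$$

and $(q-1)W+w-1=(q-\frac12)\gamma$ by (4). This is the entropy bound.

For the risk, choose $h$ so that $nh^{(q-1)(2+W)+w}=1$. The exponent here equals $(q-\frac12)(2+\gamma)$. The second part of (10) gives

$$R_n\ge c\,h^{2q-1}=c\,n^{-2/(2+\gamma)} .\qquad ■$$
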